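\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Prop}[Theorem]{Proposition}
\newtheorem{Cor}[Theorem]{Corollary}
\newtheorem{lemma}[Theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hy}{\mathbb{H}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\SLg}{\mathrm{SL}_2(\mathbb{R})}
\newcommand{\SLt}{\widetilde{\mathrm{SL}}_2(\mathbb{R})}
\newcommand{\Tcut}{t_{\mathrm{cut}}}
\newcommand{\Mt}{\widetilde M}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Id}{Id}

\title{Riemannian Manifolds Whose Geodesics Are Equi-optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lau and Bravo-Doddoli proved that every geodesic of the left-invariant Frobenius metric on $\SLg$ is equi-optimal: its cut time does not depend on the starting point. We ask what this property forces on a complete Riemannian manifold of any dimension. We show that it holds if and only if any two minimizing geodesics with common endpoints meet at the same angle at both ends. We deduce that a closed equi-optimal manifold with sectional curvature at most $1$ and diameter less than $\frac{\pi}{2}$ has a homogeneous finite cover, and is a flat torus if it is also aspherical. With no curvature assumption, we prove that the fundamental group of an equi-optimal manifold is generated by Clifford translations. Finally, a complete three-manifold modeled on a Thurston geometry, with its standard metric, is equi-optimal if and only if it is homogeneous.
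\end{abstract}

\maketitle

\section{Introduction}\label{sec:int}

In this paper, we study the Riemannian manifolds whose cut time is a first integral of the geodesic flow. Lau and Bravo-Doddoli \cite{LB} obtain this property for $\SLg$, with the left-invariant metric $\langle\xi,\eta\rangle=\frac12\operatorname{tr}(\xi\eta^{\mathrm T})$, as the last consequence of their optimal synthesis. Sachkov had observed it in all the completely solved sub-Riemannian problems, and Podobryaev \cite[Remark 2]{Pod} records that the reason is unknown.

In the earlier work that we know, the property is a conclusion. It is either read off from a formula for the cut time or deduced from the fact that geodesics are orbits of isometries. Here we take it as the hypothesis and recover isometries from it. As far as we know, the results below are new. The ideas borrowed from elsewhere are credited where they are used.

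Throughout, $M$ is a smooth, connected, complete Riemannian manifold of dimension $n\ge2$, with distance $d$ and universal cover $\Mt$. A \textbf{minimizer} is a unit-speed minimizing geodesic segment. The \textbf{cut time} $\Tcut(v)\in(0,\infty]$ of a unit vector $v$ is the supremum of the lengths of the minimizers with initial velocity $v$. We call $M$ \textbf{equi-optimal} if $\Tcut(\dot\gamma(t))$ is independent of $t$ for every unit-speed geodesic $\gamma$.

This class is large. It contains the manifolds without cut points and those whose geodesics are all orbits of one-parameter groups of isometries, and it is closed under products. It contains $\mathrm{Sol}$, by a theorem of Coiculescu and Schwartz \cite{CS}; see also \cite[Section 5]{Tro}. It also contains the oblate ellipsoids of revolution, where the cut time is the half-period of the oscillation in latitude \cite{BCST,ST}. Thus an equi-optimal manifold need not be locally homogeneous.

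The first relevant set records the velocities of the minimizers between two points. For $p\ne q$, let $\mathcal G(p,q)\subset T_pM\times T_qM$ consist of the pairs $(v,w)$ of initial and final velocities of minimizers from $p$ to $q$. Set
$$ C(p,q)=\conv\mathcal G(p,q),\qquad \Delta(p,q)=\conv\{v:(v,w)\in\mathcal G(p,q)\}. $$
We write $\xi_t$ for the image of a tangent vector $\xi$, of any length, under the geodesic flow at time $t$, and $B(p,r)$ for the closed ball.

\begin{Theorem}\label{thm:char}
The following conditions are equivalent.
\begin{enumerate}
\item[(a)] $M$ is equi-optimal.
\item[(b)] For all $p\neq q$ and all $(v_1,w_1),(v_2,w_2)\in\mathcal G(p,q)$, we have $\langle v_1,v_2\rangle=\langle w_1,w_2\rangle$.
\item[(c)] For all $p,q\in M$ and $r\ge0$,
$$ \max_{x\in B(p,r)}d(x,q)=\max_{y\in B(q,r)}d(p,y). $$
\item[(d)] For all $p\ne q$, $(\xi,\eta)\in C(p,q)$ and $t\in\R$, the points $p_t=\exp_p(t\xi)$ and $q_t=\exp_q(t\eta)$ satisfy
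$$ d(p_t,q_t)=d(p,q),\qquad (\xi_t,\eta_t)\in C(p_t,q_t). $$
\end{enumerate}
\end{Theorem}

Condition (c) is an analogue of \'Asgeirsson's mean value identity, with maxima in place of means. Condition (d) produces new first integrals, and these lead to our second main theorem.

\begin{Theorem}\label{thm:hom}
Let $M$ be closed and equi-optimal, and assume that
\begin{equation}\label{eq:small}
\sec M\le1,\qquad \diam M<\tfrac{\pi}{2}.
\end{equation}
Then a finite Riemannian cover of $M$ is homogeneous.
\end{Theorem}

No lower curvature bound is assumed, and the constant does not depend on the dimension. The oblate ellipsoids show that \eqref{eq:small} cannot simply be omitted. For homogeneous manifolds we obtain a classification.

\begin{Cor}\label{cor:bi}
A closed homogeneous manifold satisfying \eqref{eq:small} is equi-optimal if and only if it is isometric to $G/\Lambda$, where $G$ is a Lie group with a bi-invariant metric and $\Lambda$ is a discrete subgroup.
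\end{Cor}

The round projective plane shows that $\frac\pi2$ is sharp in Corollary \ref{cor:bi}. The corollary also yields homogeneous manifolds that are not equi-optimal. Indeed, the round quotient $\Sp^3/\{\pm1,\pm i,\pm j,\pm k\}$ has diameter $\frac\pi3$. Left-invariant metrics that are diagonal in the basis $i,j,k$ descend to it, and those close to the round metric satisfy \eqref{eq:small} after rescaling. Among these, only the round ones are equi-optimal.

Our third main theorem requires neither compactness nor a curvature bound. Let $\Gamma=\pi_1(M)$ act on $\Mt$, and let $\delta_g(x)=d(x,gx)$ be the displacement function of an isometry $g$ of $\Mt$. Recall that $g$ is a \textbf{Clifford translation} if $\delta_g$ is constant. When $M$ is homogeneous, every element of $\Gamma$ is a Clifford translation \cite{WolfBook}. Much of this survives when $M$ is only equi-optimal.

\begin{Theorem}\label{thm:cliff}
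Let $M$ be equi-optimal, let $H$ be a proper subgroup of $\Gamma$, and let $x\in\Mt$. If $s$ minimizes $\delta_g(x)$ among all $g\in\Gamma\setminus H$, then $s$ is a Clifford translation. In particular, $\Gamma$ is generated by Clifford translations.
\end{Theorem}

\begin{Cor}\label{cor:top}
Let $M$ be closed and equi-optimal. Then the center of $\pi_1(M)$ has finite index. If $M$ is aspherical, then $\pi_1(M)\cong\mathbb Z^n$. If $M$ is aspherical and satisfies \eqref{eq:small}, then $M$ is a flat torus.
\end{Cor}

\begin{Cor}\label{cor:npc}
A complete manifold of nonpositive sectional curvature is equi-optimal if and only if it is the Riemannian product of a flat torus and a simply connected manifold. Either factor may be a point.
\end{Cor}

Finally, we return to $\SLg$. Up to scale, the metric of \cite{LB} is the standard metric of the Thurston geometry $\SLt$.

\begin{Cor}\label{cor:thurston}
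Let $\Mt$ be one of the eight Thurston geometries, with its standard metric. Then $M$ is equi-optimal if and only if it is homogeneous. In particular, for a discrete subgroup $\Lambda\subset\SLg$, the quotient $\Lambda\backslash\SLg$ is equi-optimal if and only if $\Lambda\subseteq\{\pm\Id\}$.
\end{Cor}

We do not know whether the finite cover is needed in Theorem \ref{thm:hom}, or whether \eqref{eq:small} is needed in the last assertion of Corollary \ref{cor:top}.

The proof of Theorem \ref{thm:hom} has four steps:
\begin{enumerate}
\item Show that convex combinations of minimizers are transported by the geodesic flow.
\item Show that the farthest points from $p$ move isometrically with $p$.
\item Deduce that the directions to a farthest point form a polytope that is invariant under the geodesic flow.
\item Obtain a Killing field from each facet of this polytope.
\end{enumerate}
Section \ref{sec:loc} contains the first step and the proof of Theorem \ref{thm:char}. Section \ref{sec:glo} contains the other three. In Section \ref{sec:top}, we prove Theorem \ref{thm:cliff} and its corollaries.

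\section{Local Study}\label{sec:loc}

In this section, we study the distance function near a pair of points. Subsection \ref{subsec:dist} recalls its first-order behavior. Subsection \ref{subsec:angles} relates conditions (a), (b) and (c). Subsection \ref{subsec:flow} treats condition (d) and completes the proof of Theorem \ref{thm:char}.

\subsection{The Distance Function}\label{subsec:dist}

We use three standard consequences of the first and second variation formulas; see \cite[Chapter 10]{Vil}. They hold on every complete manifold. Let $p\ne q$.
\begin{enumerate}
\item[(D1)] The one-sided derivative of $d$ at $(p,q)$ in the direction $(u,u')$ exists and equals
$$ \min\{\langle u',w\rangle-\langle u,v\rangle:(v,w)\in\mathcal G(p,q)\}. $$
\item[(D2)] There are $r,K>0$ such that, for $(\xi,\eta)\in C(p,q)$ and $|u|,|u'|\le r$,
$$ d(\exp_pu,\exp_qu')\le d(p,q)-\langle\xi,u\rangle+\langle\eta,u'\rangle+K(|u|^2+|u'|^2). $$
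The constants are uniform on compact sets of pairs of distinct points.
\item[(D3)] If a smooth function touches $d$ from above at $(p,q)$ and has gradient $(-\xi,\eta)$ there, then $(\xi,\eta)\in C(p,q)$.
\end{enumerate}
Property (D3) follows from (D1) by separating a point from a compact convex set.

\subsection{Equal Angles}\label{subsec:angles}

\begin{lemma}\label{lem:ab}
Condition \textup{(a)} implies condition \textup{(b)}.
\end{lemma}

\begin{proof}
Let $L=d(p,q)$, and let $\gamma$ be the geodesic with initial velocity $v_1$. By (a), $d(\gamma(t),\gamma(t+L))=L$ for all $t\in\R$. Hence the derivatives of $d$ in both directions $\pm(v_1,w_1)$ vanish. By (D1),
$$ 0\le\pm\big(\langle w_1,w_2\rangle-\langle v_1,v_2\rangle\big). \qedhere $$
\end{proof}

Under condition (b), the initial and final velocities have the same Gram matrices. Therefore there is a linear map
$$ A=A(p,q)\colon T_pM\to T_qM,\qquad Av=w\quad\text{for all }(v,w)\in\mathcal G(p,q), $$
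which is isometric on the span of $\Delta(p,q)$ and zero on its orthogonal complement. It satisfies
\begin{equation}\label{eq:A}
|Au|\le|u|,\qquad \langle Au,w\rangle=\langle u,v\rangle
\end{equation}
for all $u\in T_pM$ and $(v,w)\in\mathcal G(p,q)$. Moreover, $C(p,q)=\{(\xi,A\xi):\xi\in\Delta(p,q)\}$.

\begin{lemma}\label{lem:move}
Assume \textup{(b)}. For all $p,q,p'\in M$, there is $q'\in M$ such that
$$ d(q,q')\le d(p,p'),\qquad d(p',q')\ge d(p,q). $$
Consequently, \textup{(c)} holds.
\end{lemma}

\begin{proof}
We may assume $p\ne q$ and $p\neq p'$. Let $\sigma\colon[0,\ell]\to M$ be a minimizer from $p$ to $p'$, and set
$$ h(s)=\max_{y\in B(q,s)}d(\sigma(s),y). $$
This function is positive and Lipschitz. Fix $s<\ell$, choose a maximizing point $y$, and put $u'=A(\sigma(s),y)\dot\sigma(s)$. Since $|u'|\le1$, the point $\exp_y(\varepsilon u')$ lies in $B(q,s+\varepsilon)$ for $\varepsilon>0$. By (D1) and Eq.~\eqref{eq:A},
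$$ h(s+\varepsilon)\ge d\big(\sigma(s+\varepsilon),\exp_y(\varepsilon u')\big)=h(s)+o(\varepsilon). $$
Thus $h$ is nondecreasing, and $h(\ell)\ge h(0)$ is the first assertion.

Applying it to the triple $(x,q,p)$, with $x\in B(p,r)$, gives the inequality $\le$ in (c). The opposite inequality follows by symmetry.
\end{proof}

\begin{lemma}\label{lem:ca}
Condition \textup{(c)} implies condition \textup{(a)}.
\end{lemma}

\begin{proof}
Let $\gamma$ be a unit-speed geodesic that is minimizing on $[0,L]$, and let $0<t<L$. Apply (c) with $p=\gamma(t)$, $q=\gamma(L)$ and $r=t$. Since $\gamma(0)\in B(p,t)$, there is $y$ with $d(q,y)\le t$ and $d(p,y)\ge L$. As $d(p,q)=L-t$, equality holds in the triangle inequality for $p,q,y$. Hence $y=\gamma(L+t)$, and $\gamma$ is minimizing on $[t,L+t]$. Iterating, and reversing the orientation, we find that $\gamma$ is minimizing on every interval of length $L$.
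\end{proof}

\subsection{Geodesics at Constant Distance}\label{subsec:flow}

The next proof is the method of characteristics for the equation $|\nabla_pd|=|\nabla_qd|$. Since $d$ is not smooth, we use sup-convolutions, as in Lasry and Lions \cite{LL}.

\begin{Prop}\label{prp:flow}
Conditions \textup{(b)} and \textup{(c)} imply condition \textup{(d)}.
\end{Prop}

\begin{proof}
For $t>0$, condition (c) gives two expressions for the same function:
\begin{equation}\label{eq:F}
F_t(x,y)=\max_{x'}\Big[d(x',y)-\frac{d(x,x')^2}{2t}\Big]=\max_{y'}\Big[d(x,y')-\frac{d(y,y')^2}{2t}\Big].
\end{equation}
Since $d$ is $1$-Lipschitz in each variable, the maximizing points lie within distance $2t$ of $x$ and $y$, respectively.

Fix $(\xi,\eta)\in C(p,q)$ and put $L=d(p,q)$. By (b), $|\xi|=|\eta|\le1$. By (D2), there are small convex balls about $p$ and $q$, and smooth functions $\alpha$ and $\beta$ on them, such that
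\begin{gather*}
d(x,y)\le L+\alpha(x)+\beta(y),\\
\alpha(p)=\beta(q)=0,\qquad \nabla\alpha(p)=-\xi,\qquad \nabla\beta(q)=\eta.
\end{gather*}
Take $t>0$ small compared with the radii of these balls, and so small that
$$ x'\longmapsto\alpha(x')-\frac{d(x,x')^2}{2t} $$
has negative definite Hessian on the ball about $p$ whenever $x$ lies in that ball. For $x=p_t$, this function has a critical point at $x'=p$. By the implicit function theorem, its maximum value $\alpha_t(x)$ is smooth for $x$ near $p_t$, and
$$ \alpha_t(p_t)=-\tfrac t2|\xi|^2,\qquad \nabla\alpha_t(p_t)=-\xi_t. $$

The first expression in Eq.~\eqref{eq:F} gives $F_t(x,y)\le L+\alpha_t(x)+\beta(y)$ near $(p_t,q)$. Taking $x'=p$ shows that equality holds at $(p_t,q)$. The second expression now gives
\begin{equation}\label{eq:touch}
d(x,y')\le L+\alpha_t(x)+\beta(y)+\frac{d(y,y')^2}{2t}
\end{equation}
for $(x,y)$ near $(p_t,q)$ and all $y'$. Equality holds at $(x,y,y')=(p_t,q,y_0)$, where $y_0$ is any maximizing point in the second expression for $F_t(p_t,q)$.

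The left side of \eqref{eq:touch} does not depend on $y$. Hence the $y$-gradient of the right side vanishes at this point, that is, $\eta=\frac1t\exp_q^{-1}(y_0)$. Thus $y_0=q_t$, and
$$ d(p_t,q_t)=L-\tfrac t2|\xi|^2+\tfrac t2|\eta|^2=L. $$
With $y=q$ fixed, the right side of \eqref{eq:touch} is a smooth function of $(x,y')$ that touches $d$ from above at $(p_t,q_t)$. Its gradient there is $(-\xi_t,\eta_t)$, so $(\xi_t,\eta_t)\in C(p_t,q_t)$ by (D3).

The admissible range of $t$ is uniform on compact sets of pairs at distance $L$. Iteration therefore gives (d) for all $t\ge0$. For $t\le0$, apply this result to $(-\eta,-\xi)\in C(q,p)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
Lemmas \ref{lem:ab}--\ref{lem:ca} show that (a), (b) and (c) are equivalent. They imply (d) by Proposition \ref{prp:flow}. Finally, (d) applied to the elements of $\mathcal G(p,q)$ says that every time translate of a minimizer is a minimizer, which is (a).
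\end{proof}

\section{Global Study}\label{sec:glo}

In this section, $M$ is closed and equi-optimal, satisfies \eqref{eq:small}, and has diameter $D$. In Subsection \ref{subsec:far}, we construct an invariant field of polytopes. In Subsection \ref{subsec:kill}, we turn its facets into Killing fields and prove Theorem \ref{thm:hom} and Corollary \ref{cor:bi}.

\subsection{Farthest Points}\label{subsec:far}

By Lemma \ref{lem:move}, for every $p\in M$ there is $q$ with $d(p,q)=D$. Fix such a pair. By Rauch's comparison theorem, $p$ and $q$ are not conjugate along any minimizer. Hence $\mathcal G(p,q)$ is a finite set $\{(v_i,w_i):1\le i\le k\}$, and $\Delta(p,q)$ is a polytope.

Each of these $k$ minimizers extends to a smooth family of geodesics joining points near $p$ to points near $q$. Every minimizer between such points belongs to one of the families. If $d_i$ is the length function of the $i$th family, then
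$$ d=\min(d_1,\dots,d_k)\qquad\text{near }(p,q). $$
Comparison also shows that the Hessian of $d_i(p,\cdot)$ at $q$ is at least $\cot D>0$ on $w_i^\perp$. The following convexity argument is familiar in nonpositive curvature; compare \cite{Hor}.

\begin{lemma}\label{lem:int}
The origin is an interior point of $\conv\{w_1,\dots,w_k\}$ and of $\Delta(p,q)$, and $A(p,q)$ is a linear isometry.
\end{lemma}

\begin{proof}
If the first assertion fails, there is a unit vector $e\in T_qM$ with $\langle e,w_i\rangle\ge0$ for all $i$. Along $\exp_q(te)$, each function $d_i(p,\cdot)$ has either a positive first derivative at $t=0$, or a zero first derivative and a positive second derivative. Thus $d(p,\exp_q(te))>D$ for small $t>0$, which is impossible. In particular, the $w_i$ span $T_qM$, and the other assertions follow from the definition of $A$.
\end{proof}

Let $U$ be a small open convex ball about $p$, and define
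$$ f=\exp_q\circ\,A(p,q)\circ\exp_p^{-1}\colon U\to M. $$

\begin{Prop}\label{prp:iso}
The map $f$ is a local isometry, and $d(x,f(x))=D$ for all $x\in U$. The polytopes $\Delta_x=\Delta(x,f(x))$ are invariant under the geodesic flow, as long as the geodesic remains in $U$.
\end{Prop}

\begin{proof}
By Lemma \ref{lem:int}, every vector in $T_pM$ is a multiple of some $\xi\in\Delta(p,q)$. Theorem \ref{thm:char}(d), applied to $(\xi,A\xi)$, therefore gives $d(x,f(x))=D$ on $U$.

Differentiate this identity at $x$ in a direction $u$. By (D1) and Eq.~\eqref{eq:A},
$$ \min\big\{\langle df_x(u)-A(x,f(x))u,\,w\rangle:(v,w)\in\mathcal G(x,f(x))\big\}=0. $$
Lemma \ref{lem:int} applies to the pair $(x,f(x))$, so the origin is interior to the convex hull of these vectors $w$. Hence $df_x=A(x,f(x))$, which is a linear isometry.

Finally, let $\xi\in\Delta_x$. Then $(\xi,df_x\xi)\in C(x,f(x))$, and $f$ maps the geodesic with velocity $\xi$ to the geodesic with velocity $df_x\xi$. Theorem \ref{thm:char}(d) gives $\xi_t\in\Delta_{\exp_x(t\xi)}$.
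\end{proof}

We encode the polytopes by their \textbf{gauge function}
$$ N(\xi)=\inf\{\lambda>0:\xi\in\lambda\Delta_x\},\qquad \xi\in T_xM,\quad x\in U. $$
On each tangent space, $N$ is continuous, and it is linear on the cone over each facet of $\Delta_x$. By Proposition \ref{prp:iso} and the homogeneity of the geodesic flow,
\begin{equation}\label{eq:N}
N(\dot\gamma(t))\ \text{is constant along every geodesic $\gamma$ in $U$.}
\end{equation}

Let $v_i(x)$ be the initial unit velocity of the geodesic of the $i$th family from $x$ to $f(x)$. These are smooth vector fields on $U$, and $\Delta_x$ is the convex hull of those $v_i(x)$ whose geodesics are minimizing. We show that none of them is lost near $p$.

\begin{lemma}\label{lem:cover}
After shrinking $U$, we have $\Delta_x=\conv\{v_1(x),\dots,v_k(x)\}$ for all $x\in U$. Moreover, the set $\mathcal V$ of unit tangent vectors of $M$ with cut time $D$ is a finite covering of $M$, whose local sections are the fields $v_i$.
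\end{lemma}

\begin{proof}
Fix $i$ and a point $p'=\exp_p(tv_i)\in U$ with $t>0$ small. For $x$ near $p$, let $e(x)$ and $e'(x)$ be the initial and final velocities of the minimizer from $x$ to $p'$. By Eq.~\eqref{eq:N} and the continuity of $N$ on $T_{p'}M$,
$$ N(e(x))=N(e'(x))\longrightarrow N(e'(p))=N(v_i)=1\qquad\text{as }x\to p. $$
Thus the points $e(x)/N(e(x))$ of $\Delta_x$ converge to $v_i$. Since $v_1,\dots,v_k$ are distinct unit vectors, $v_i$ is not in the convex hull of the others. Hence the $i$th geodesic from $x$ to $f(x)$ is minimizing for all $x$ near $p$. This proves the first assertion.

In particular, $d_i(x,f(x))=D$ for every $i$. By Lemma \ref{lem:int} and Taylor's formula, there is $\varepsilon>0$ such that
$$ d(x,y)\le D-\varepsilon\,d(y,f(x))\qquad\text{for $(x,y)$ near $(p,q)$.} $$
So the compact set $\{d=D\}\subset M\times M$ coincides with the graph of $f$ near $(p,q)$. Consequently, only finitely many points $q$ lie at distance $D$ from $p$. Over a neighborhood of $p$, the set $\mathcal V$ is the disjoint union of the graphs of the fields $v_i$ attached to these points.
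\end{proof}

\subsection{Killing Fields}\label{subsec:kill}

Each facet of $\Delta_x$ lies in a unique hyperplane of the form $\langle Y,\cdot\rangle=1$. We call $Y$ the \textbf{normal} of the facet. Since $\Delta_x$ is bounded, these normals span $T_xM$.

\begin{Prop}\label{prp:kill}
The normal of each facet of $\Delta_p$ extends to a Killing field $Y$ near $p$ such that $Y(x)$ is the normal of a facet of $\Delta_x$ for every $x$ near $p$.
\end{Prop}

\begin{proof}
Call a vector in $T_xM$ generic if it is not in the span of any $n-1$ of the vectors $v_i(x)$. The cones over the faces of $\Delta_x$ of dimension at most $n-2$ contain no generic vectors.

Choose a generic $\xi$ in the relative interior of the given facet. By Carath\'eodory's theorem, each point of a face of $\Delta_x$ of dimension at most $n-2$ is a convex combination of at most $n-1$ of the $v_i(x)$. By Lemmas \ref{lem:int} and \ref{lem:cover}, such points stay away from the origin as $x\to p$. Their limits are therefore nonzero and not generic. Hence $\xi$ has an open conic neighborhood $\Omega\subset TU$, with connected fibers, that avoids the cones over all these faces.

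Each fiber of $\Omega$ then lies in the cone over a single facet of $\Delta_x$. Let $Y(x)$ be the normal of that facet, so that $N=\langle Y,\cdot\rangle$ on $\Omega$.

We claim that $Y$ is smooth near $p$. Choose a basis $e_1,\dots,e_n$ of $T_pM$ consisting of unit vectors in $\Omega$, and let $p_j=\exp_p(te_j)$ with $t>0$ small. For $x$ near $p$, the initial and final velocities $e_j(x)$ and $e_j'(x)$ of the minimizer from $x$ to $p_j$ lie in $\Omega$ and depend smoothly on $x$. By Eq.~\eqref{eq:N},
$$ \langle Y(x),e_j(x)\rangle=\langle Y(p_j),e_j'(x)\rangle,\qquad j=1,\dots,n. $$
The right sides are smooth in $x$, and the $e_j(x)$ form a basis. This proves the claim.

Differentiating Eq.~\eqref{eq:N} now gives $\langle\nabla_\zeta Y,\zeta\rangle=0$ for all $\zeta\in\Omega$ based near $p$. A quadratic form that vanishes on an open set is zero, so $Y$ is a Killing field.
\end{proof}

We globalize these fields with two classical results. By Singer's theorem \cite{Sin}, a complete, simply connected, locally homogeneous Riemannian manifold is homogeneous. By Nomizu's theorem \cite{Nom}, every germ of a Killing field on a simply connected real-analytic Riemannian manifold extends to a global Killing field, which is analytic.

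\begin{proof}[Proof of Theorem \ref{thm:hom}]
By Proposition \ref{prp:kill}, every tangent space of $M$ is spanned by local Killing fields. The orbits of the pseudogroup of local isometries are therefore open, and $M$ is locally homogeneous. Hence $\Mt$ is homogeneous and the metric is real analytic. By their construction from the exponential map, the maps $f$ and the fields $v_i$ are analytic.

Let $M'\to M$ be a connected finite cover over which $\mathcal V$ is trivial. The fields $v_i$ extend to global analytic vector fields on $M'$, which we lift to $\Mt$. Let $Y$ be one of the fields in Proposition \ref{prp:kill}, lifted and extended to $\Mt$.

At each point of an open set, $Y$ is the normal of a facet. So at each such point $x$ there is a set $\sigma$ of $n$ indices such that $(v_i(x))_{i\in\sigma}$ is a basis and
\begin{equation}\label{eq:Y}
\langle Y(x),v_i(x)\rangle=1\qquad\text{for all }i\in\sigma.
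\end{equation}
One of the finitely many choices of $\sigma$ occurs on a set of positive measure. For this $\sigma$, analyticity shows that Eq.~\eqref{eq:Y} holds on all of $\Mt$, and that $(v_i)_{i\in\sigma}$ is a basis on a dense open set. Thus Eq.~\eqref{eq:Y} determines $Y$.

Since the $v_i$ are invariant under $\pi_1(M')$, so is $Y$. Therefore the Killing fields of $M'$ span one of its tangent spaces. The isometry group of $M'$ then has an open orbit. This orbit is also compact, so it is all of $M'$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bi}]
The geodesics of $G/\Lambda$ are the curves $\exp(tX)g\Lambda$. They are orbits of isometries, so $G/\Lambda$ is equi-optimal.

Conversely, let $M$ be homogeneous and equi-optimal. The lifts of its Killing fields generate a connected group $G$ that acts transitively on $\Mt$ and commutes with $\Gamma$. This group permutes the finitely many sections of the lift of $\mathcal V$. Being connected, it preserves each field $v_i$. Since these fields span every tangent space, $G$ acts freely.

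We may thus identify $\Mt$ with $G$ so that the metric and the $v_i$ are left-invariant. The group $\Gamma$ commutes with left translations, so it consists of right translations. By Eq.~\eqref{eq:Y}, the Killing fields $Y$ are left-invariant, and they span the Lie algebra. Their flows are right translations. Hence the metric is bi-invariant.
\end{proof}

\section{Topological Study}\label{sec:top}

In this section, we drop the standing assumptions of Section \ref{sec:glo}. In Subsection \ref{subsec:cliff}, we prove Theorem \ref{thm:cliff} and derive Corollaries \ref{cor:top} and \ref{cor:npc}. In Subsection \ref{subsec:thurston}, we treat the Thurston geometries.

\subsection{Clifford Translations}\label{subsec:cliff}

Fix a proper subgroup $H\subset\Gamma$, and set
$$ \mu(x)=\min_{g\in\Gamma\setminus H}\delta_g(x),\qquad x\in\Mt. $$
The minimum exists because $\Gamma$ acts properly discontinuously. The first paragraph of the next proof is the argument behind Gromov's short generators \cite{Gro}.

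\begin{lemma}\label{lem:short}
Let $M$ be equi-optimal. If $s\in\Gamma\setminus H$ and $\delta_s(x)=\mu(x)$, then $\delta_s$ is constant near $x$.
\end{lemma}

\begin{proof}
Let $z$ be the midpoint of any minimizer from $x$ to $sx$. We claim that
\begin{equation}\label{eq:mid}
d(z,gx)>\tfrac12\delta_s(x)\qquad\text{for all }g\in\Gamma\setminus\{1,s\}.
\end{equation}
If this fails for $g$, then $d(x,gx)$ and $d(gx,sx)$ are at most $\delta_s(x)$. A minimizing path has no corner at $z$. Hence equality in the first bound forces $gx=sx$, and equality in the second forces $gx=x$. Both are excluded because $\Gamma$ acts freely. Thus $\delta_g(x)$ and $\delta_{g^{-1}s}(x)$ are smaller than $\mu(x)$. It follows that $g$ and $g^{-1}s$ lie in $H$, which contradicts $s\notin H$.

By compactness of the set of midpoints and proper discontinuity, \eqref{eq:mid} remains true with $x$ replaced by any nearby point $y$, for every midpoint between $y$ and $sy$. Let $c\colon[0,\ell]\to\Mt$ be any minimizer from $y$ to $sy$. By \eqref{eq:mid}, the two halves of $c$, each oriented toward the midpoint, project to minimizers in $M$ with the same endpoints. Their final velocities are opposite. By Theorem \ref{thm:char}(b), their initial velocities are opposite too, which means that
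$$ ds(\dot c(0))=\dot c(\ell). $$
By (D1) on $\Mt$, the derivative of $\delta_s$ at $y$ in any direction $u$ is
$$ \min_c\big(\langle ds(u),\dot c(\ell)\rangle-\langle u,\dot c(0)\rangle\big)=0. $$
Since this holds for all $y$ near $x$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cliff}]
Near any point, $\mu$ is the minimum of the finitely many functions $\delta_g$, $g\notin H$, that attain it at that point. By Lemma \ref{lem:short}, $\mu$ is locally constant, hence constant. For $s$ as in the theorem, the set $\{\delta_s=\mu\}$ is nonempty and closed, and it is open by the same lemma. Therefore $\delta_s$ is constant.

If the Clifford translations in $\Gamma$ generated a proper subgroup, taking $H$ to be this subgroup would produce a Clifford translation outside it.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:top}]
Since $M$ is closed, $\Gamma$ is generated by finitely many Clifford translations. All conjugates of such an element have the same constant displacement, so there are only finitely many of them. Its centralizer thus has finite index. The center is the intersection of the centralizers of the generators, so it has finite index too.

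By Schur's theorem, the commutator subgroup of $\Gamma$ is then finite. If $M$ is aspherical, $\Gamma$ is torsion-free and has cohomological dimension $n$. Hence $\Gamma\cong\mathbb Z^n$.

Assume in addition that \eqref{eq:small} holds, and let $M'$ be the homogeneous finite cover given by Theorem \ref{thm:hom}. A compact connected Lie group acting effectively on a closed aspherical manifold is a torus \cite{CR}. Thus a torus acts transitively by isometries on $M'$, and $\Mt$ is Euclidean space. Its Clifford translations are the ordinary translations, so $M$ is a flat torus by Theorem \ref{thm:cliff}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:npc}]
Write $\Mt=\R^m\times X$, where $\R^m$ is the Euclidean de Rham factor. By a theorem of Wolf \cite{Wolf}, every Clifford translation of $\Mt$ is a translation of $\R^m$ and acts trivially on $X$. If $M$ is equi-optimal, Theorem \ref{thm:cliff} gives $M=(\R^m/\Gamma)\times X$, which has the stated form.

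Conversely, flat tori and manifolds without cut points are equi-optimal. So are their products, because a geodesic segment in a product is minimizing exactly when both of its projections are.
\end{proof}

\subsection{The Thurston Geometries}\label{subsec:thurston}

We use the description of the eight isometry groups in \cite{Sco}.

\begin{proof}[Proof of Corollary \ref{cor:thurston}]
If $M$ is equi-optimal or homogeneous, then $\Gamma$ is generated by Clifford translations. We distinguish two cases.

\textbf{Case 1: $\Mt\ne\Sp^3$.} The Clifford translations form the following group $Z$.
\begin{itemize}
\item For $\R^3$, it is the group of translations. For $\Hy^3$, it is trivial. For $\Sp^2\times\R$, it is $\{\pm\Id\}\times\R$.
\item For $\Hy^2\times\R$ and $\SLt$, an isometry of bounded displacement induces the identity on $\Hy^2$. So $Z$ is the group of translations along the fibers.
\item For $\mathrm{Nil}$, such an isometry induces a translation of $\R^2$ and is therefore a left translation. Noncentral elements have unbounded conjugacy classes, hence unbounded displacement. So $Z$ is the center.
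\item For $\mathrm{Sol}$, such an isometry changes the height by a constant. It then descends to both hyperbolic-plane quotients and acts trivially on each. So $Z$ is trivial.
\end{itemize}
It remains to show that $M$ is both homogeneous and equi-optimal whenever $\Gamma\subseteq Z$. For $\mathrm{Sol}$, we have $M=\mathrm{Sol}$, where the cut time depends only on a conserved quantity, the modulus of the geodesic \cite{CS,Tro}.

In the other six geometries, $Z$ commutes with a transitive group of isometries whose one-parameter subgroups have every geodesic among their orbits. For $\R^3$, take the translations. Otherwise, take the identity component of the isometry group, with respect to which $\Mt$ is naturally reductive. On $\SLg$, this orbit property is the formula $\gamma(t)=\exp(t\xi^{\mathrm T})\exp(t(\xi-\xi^{\mathrm T}))$ of \cite{LB}. The group acts on $M$, which is therefore homogeneous and equi-optimal.

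\textbf{Case 2: $\Mt=\Sp^3$.} Regard $\Sp^3$ as the unit quaternions. Its Clifford translations are the maps $x\mapsto ax$ and $x\mapsto xb$. If $\Gamma$ consists of translations on one side only, then the translations on the other side act transitively on $M$ and have every geodesic as an orbit. In that case $M$ is homogeneous and equi-optimal.

It remains to show that $M$ has neither property if $\Gamma$ contains both $x\mapsto ax$ and $x\mapsto xb$ with $a,b\ne\pm1$. Choose $a$ and $b$ with the smallest possible displacements $\alpha,\beta\in(0,\pi)$. By symmetry, assume $\alpha\le\beta$. The element $g(x)=axb^{-1}$ of $\Gamma$ is not a Clifford translation, so $M$ is not homogeneous.

Let $H$ be the subgroup of left translations in $\Gamma$, so that $g\notin H$. Choose $x$ such that the imaginary parts of $x^{-1}ax$ and $b$ point in the same direction. Then $\delta_g(x)=\beta-\alpha$. If $M$ were equi-optimal, Theorem \ref{thm:cliff} would give a Clifford translation in $\Gamma\setminus H$ with displacement less than $\beta$. It would be a right translation by an element other than $\pm1$, contrary to the choice of $b$.

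Finally, the deck group of $\Lambda\backslash\SLg$ lies in $Z$ exactly when $\Lambda$ acts trivially on $\Hy^2$, that is, when $\Lambda\subseteq\{\pm\Id\}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCST} B. Bonnard, J.-B. Caillau, R. Sinclair, and M. Tanaka, \emph{Conjugate and cut loci of a two-sphere of revolution with application to optimal control}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 26 (2009), 1081--1098.

\bibitem{CS} M. P. Coiculescu and R. E. Schwartz, \emph{The spheres of Sol}, Geom. Topol. 26 (2022), 2103--2134.

\bibitem{CR} P. E. Conner and F. Raymond, \emph{Actions of compact Lie groups on aspherical manifolds}, in Topology of Manifolds, Markham, 1970, 227--264.

\bibitem{Gro} M. Gromov, \emph{Almost flat manifolds}, J. Differential Geom. 13 (1978), 231--241.

\bibitem{Hor} P. Horja, \emph{On the number of geodesic segments connecting two points on manifolds of non-positive curvature}, Trans. Amer. Math. Soc. 349 (1997), 5021--5030.

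\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{A remark on regularization in Hilbert spaces}, Israel J. Math. 55 (1986), 257--266.

\bibitem{LB} M. T. C. Lau and A. Bravo-Doddoli, \emph{Optimal synthesis on the special linear group}, arXiv:2610.16222.

\bibitem{Nom} K. Nomizu, \emph{On local and global existence of Killing vector fields}, Ann. of Math. 72 (1960), 105--120.

\bibitem{Pod} A. V. Podobryaev, \emph{Homogeneous geodesics in sub-Riemannian geometry}, arXiv:2202.09085.

\bibitem{Sco} P. Scott, \emph{The geometries of $3$-manifolds}, Bull. London Math. Soc. 15 (1983), 401--487.

\bibitem{ST} R. Sinclair and M. Tanaka, \emph{The cut locus of a two-sphere of revolution and Toponogov's comparison theorem}, Tohoku Math. J. 59 (2007), 379--399.

\bibitem{Sin} I. M. Singer, \emph{Infinitesimally homogeneous spaces}, Comm. Pure Appl. Math. 13 (1960), 685--697.

\bibitem{Tro} M. Troyanov, \emph{The choreography of geodesics in SOL}, arXiv:2601.03726.

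\bibitem{Vil} C. Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\bibitem{Wolf} J. A. Wolf, \emph{Homogeneity and bounded isometries in manifolds of negative curvature}, Illinois J. Math. 8 (1964), 14--18.

\bibitem{WolfBook} J. A. Wolf, \emph{Spaces of Constant Curvature}, 6th ed., AMS Chelsea, 2011.

\end{thebibliography}

\end{document}
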